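\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\E}[1]{\mathsf{E}\left[{#1}\right]}
\newcommand{\Prob}[1]{\mathsf{P}\left({#1}\right)}
\newcommand{\snorm}[1]{\left\| {#1} \right\|^2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Heavy-Tailed Principal Component Analysis\\ Beyond Elliptical Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) remains meaningful for infinite-variance data once the squared error is replaced by a slowly growing loss. Sayde, Khater, Fahs and Abou-Faycal showed that for $\vect{X}=A^{1/2}\vect{G}$, with $A$ a random scalar and $\vect{G}$ Gaussian, the logarithmic loss is minimized by the leading eigenspace of the covariance of $\vect{G}$. A theorem of Boente, Salibi\'an Barrera and Tyler gives the same conclusion for all elliptical laws. In this paper, we remove ellipticity by giving each principal axis its own random scale, with an arbitrary joint law. We prove that, for every concave loss of the squared residual, the risk of any subspace is at least an explicit determinantal average of the risks of subspaces spanned by principal axes. When the normalized scales are exchangeable, the leading eigenspace is therefore optimal, and the excess risk of every other subspace obeys a sharp lower bound. Concavity is necessary as well as sufficient. For the logarithmic loss, the result also covers independent symmetric self-decomposable components, which need not be Gaussian mixtures. Finally, we determine which common factors $A$ make the leading eigenspace optimal under all increasing losses throughout the non-elliptical model. For the Student factor, this holds exactly in the infinite-variance range $\nu\le 2$.
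\end{abstract}

\section{Introduction}
\label{sec:intro}
Principal Component Analysis (PCA), which goes back to \cite{pearson} and \cite{hotelling}, approximates a random vector by the subspace with the least mean squared residual. For heavy-tailed data this mean may be infinite for every subspace, and a common remedy is to penalize large residuals less severely. R1-PCA \cite{ding} uses the unsquared distance, the authors of \cite{he} use a bounded exponential loss, and further choices are surveyed in \cite{lerman}. Each choice raises the question of whether the minimizer is still the principal subspace.

Sayde, Khater, Fahs and Abou-Faycal \cite[Thm.~2]{sayde} answer this question for the logarithmic loss and the superstatistical model $\vect{X}=A^{1/2}\vect{G}$, where $\vect{G}\sim\mathcal{N}(0,\Sigma)$ and $A$ is an independent positive scalar: the leading eigenvectors of $\Sigma$ are optimal. The strongest result of this kind that we know is due to Boente, Salibi\'an Barrera and Tyler \cite{bst}. They show that for an elliptical law, with no moment assumption, the leading eigenspace has the stochastically smallest residual. This covers every increasing loss and contains the result of \cite{sayde}. Ellipticity is also the setting of the Fisher consistency of trimmed PCA \cite{croux} and of recent work on heavy-tailed PCA \cite{feng,pham}.

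Ellipticity is a strong restriction, since it forces all one-dimensional projections of the data to have the same law up to scale. It already excludes two independent Cauchy sources. The difficulty in going further is the following. Given a single scalar $A$, the conditional covariance $A\Sigma$ always has the same leading eigenspace, so one may optimize for each value of $A$ separately. If each axis has its own scale, the conditionally best subspace changes from one realization to the next, and any fixed subspace may lose on some of them.

The closest non-elliptical results come from convex geometry. Moments of one-dimensional projections of i.i.d.\ Gaussian mixtures are compared in \cite{averkamp,ent}, and a convex order for one-dimensional projections of $\ell_p$ balls is obtained in \cite{fafe}. In PCA terms, these concern discarding a single direction. For subspaces of any dimension, the Laplace transform inequalities for sections of $\ell_p$ balls in \cite{meyer,bgmn} amount to the case of Theorem~\ref{th:compare}(b) below in which the components are i.i.d.\ and stable.

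\subsubsection*{Our contributions}
We extend the theorem of \cite{sayde} to non-elliptical data, for any number of retained directions, and we identify the losses for which this is possible.
\begin{itemize}
\item We allow one random scale per axis, with arbitrary dependence and arbitrary tails. For every concave loss, we prove that no subspace does better than an explicit random choice of principal axes (Theorem~\ref{th:compare}). The main ingredient is a majorization inequality for compressions of a diagonal matrix (Lemma~\ref{lem:major}). For the logarithmic loss, we also treat components that are not Gaussian mixtures.
\item We deduce that the leading eigenspace of $\Sigma$ is optimal, with a sharp lower bound on the excess risk and with uniqueness under a spectral gap (Theorem~\ref{th:pca}). The theorem of \cite{sayde} is the case of one common scale and the logarithmic loss.
\item We prove that the conclusion fails for every non-concave loss (Theorem~\ref{th:converse}), so the stochastic ordering of \cite{bst} cannot hold throughout our model. We then characterize the common factors $A$ that restore it (Theorem~\ref{th:stoch}).
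\end{itemize}

Section~\ref{sec:pre} describes the data models and Section~\ref{sec:pf} the optimization problem. The theorems are proved in Section~\ref{sec:mr}. Section~\ref{sec:method} discusses how to find the optimal subspace, and Section~\ref{sec:conc} closes with open questions.

\paragraph*{Notations}
As in \cite{sayde}, bold capitals are random vectors and sans-serif capitals are deterministic matrices. We write $[d]=\{1,\dots,d\}$, $\vect{e}_i$ for the standard basis vectors, $\vect{1}_B$ for the indicator vector of $B\subseteq[d]$, and $\col(\mat{W})$ for the column space of $\mat{W}$. Expectations of non-negative variables may be infinite, and $0\cdot\infty=0$.

\section{Preliminaries}
\label{sec:pre}
Throughout, $\vect{X}=\mat{U}\vect{Y}\in\mathbb{R}^d$, where $\mat{U}$ is a fixed orthogonal matrix. We call the columns of $\mat{U}$ the \emph{principal axes} and the entries of $\vect{Y}$ the \emph{components}.

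\begin{definition}[Multiple-scaled vector]
$\vect{X}$ is \emph{multiple-scaled} if $Y_i=S_i^{1/2}Z_i$ for $i\in[d]$, where $\vect{S}$ is any random vector in $[0,\infty)^d$, and $\vect{Z}$ is independent of $\vect{S}$ and spherical, meaning that its law is invariant under orthogonal maps.
\end{definition}

The name is taken from Forbes and Wraith \cite{forbes}, who consider Gaussian $\vect{Z}$ and independent scales. A deterministic $\vect{S}$ gives all centered elliptical laws. Gaussian $\vect{Z}$ with independent scales gives independent symmetric stable, Student or Laplace components \cite{ent}, and the tail index may differ from one axis to another. Our second model does not require a Gaussian or spherical generator.

\begin{definition}[Conditionally independent vector]
Let $\mathcal{H}$ be the class of symmetric laws on $\mathbb{R}$ whose characteristic function $\varphi$ is non-negative and satisfies
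\begin{equation}
\varphi(\sqrt{c}\,s)\le\varphi(s)^c,\qquad s\in\mathbb{R},\ 0<c\le1. \label{eq:class}
\end{equation}
$\vect{X}$ is \emph{$\mathcal{H}$-independent} if, conditionally on some latent variable, $Y_1,\dots,Y_d$ are independent with laws in $\mathcal{H}$.
\end{definition}

Gaussian scale mixtures belong to $\mathcal{H}$ by Jensen's inequality. So does every symmetric infinitely divisible law whose L\'evy measure has a density that is non-increasing on $(0,\infty)$. Indeed, writing that density as $\mu((x,\infty))$ for a measure $\mu$, the L\'evy--Khintchine formula gives, for $s>0$,
\[
-\frac{\ln\varphi(s)}{s^2}=\frac{\sigma^2}{2}+2\int_0^\infty a^3\,g(sa)\,\mu(da),\qquad g(u)=\frac{u-\sin u}{u^3}.
\]
The function $u-3\sin u/(2+\cos u)$ vanishes at $0$ and has derivative $(1-\cos u)^2/(2+\cos u)^2$. Hence $g'(u)=[3\sin u-u(2+\cos u)]/u^4\le0$, so $-\ln\varphi(s)/s^2$ is non-increasing, which is \eqref{eq:class}.

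In particular, $\mathcal{H}$ contains all symmetric self-decomposable laws, whose L\'evy densities have the form $k(|x|)/|x|$ with $k$ non-increasing \cite[Cor.~15.11]{sato}. These need not be Gaussian mixtures. When $k$ is the indicator of $(0,1)$ we get $\varphi'(2\pi)=0$, whereas a non-degenerate Gaussian mixture has $\varphi'<0$ on $(0,\infty)$.

In either model, the following condition ranks the axes.

\begin{definition}[Ordered vector]
$\vect{X}$ is \emph{ordered}, with shape matrix $\Sigma=\mat{U}\diag(\lambda_1,\dots,\lambda_d)\mat{U}^\top$, if $Y_i=\lambda_i^{1/2}T_i$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $(T_1,\dots,T_d)$ is exchangeable.
\end{definition}

The basic example of an ordered multiple-scaled vector is
\begin{equation}
\vect{X}=\mat{U}\diag(A_1,\dots,A_d)^{1/2}\,\mat{U}^\top\vect{G},\qquad \vect{G}\sim\mathcal{N}(0,\Sigma), \label{eq:example}
\end{equation}
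where $(A_1,\dots,A_d)$ is non-negative, exchangeable and independent of $\vect{G}$. The model of \cite{sayde} is the case $A_1=\dots=A_d$.

We use three classical results.
\begin{itemize}
\item \emph{Fan's principle} \cite{moa}. The sum $\kappa_k(\mat{M})$ of the $k$ largest eigenvalues of a symmetric matrix $\mat{M}$ is the maximum of $\mathrm{tr}(\mat{P}\mat{M})$ over orthogonal projectors $\mat{P}$ of rank $k$. Thus $\kappa_k$ is subadditive and positively homogeneous.
\item \emph{Rado's theorem} \cite{moa}. For $\vect{x},\vect{y}\in\mathbb{R}^r$, write $\vect{x}\prec\vect{y}$ if, for every $k$, the sum of the $k$ largest entries of $\vect{x}$ is at most that of $\vect{y}$, with equality for $k=r$. In that case $\vect{x}$ is a convex combination of permutations of $\vect{y}$.
\item \emph{The geometric Brascamp--Lieb inequality} \cite{bl,ball}. Let unit vectors $\vect{v}_i$ and weights $c_i>0$ satisfy $\sum_ic_i\vect{v}_i\vect{v}_i^\top=\mat{I}_r$, and let $\vect{G}'\sim\mathcal{N}(0,\mat{I}_r)$. For measurable $f_i\ge0$,
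\begin{equation}
\E{\prod_if_i(\vect{v}_i^\top\vect{G}')^{c_i}}\le\prod_i\E{f_i(G_1')}^{c_i}. \label{eq:bl}
\end{equation}
\end{itemize}

\section{Problem Formulation}
\label{sec:pf}
A \emph{loss} is a continuous non-decreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It is always applied to the \emph{squared} residual. Fix $1\le m<d$ and put $r=d-m$. We seek a generator $\mat{W}\in\mathbb{R}^{d\times m}$ with $\mat{W}^\top\mat{W}=\mat{I}_m$, and features $\vect{V}\in\mathbb{R}^m$, that minimize $\mathsf{E}[\rho(\|\vect{X}-\mat{W}\vect{V}\|^2)]$. As in \cite[Thm.~1]{sayde}, the choice $\vect{V}=\mat{W}^\top\vect{X}$ minimizes the residual for every realization. It remains to minimize the risk
\[
R_\rho(\mat{W})=\E{\rho\left(\snorm{\vect{X}-\mat{W}\mat{W}^\top\vect{X}}\right)}.
\]

We call $\rho$ a \emph{Bernstein loss} if $\rho(x)=bx+\int_0^\infty(1-e^{-tx})\,\pi(dt)$ for some $b\ge0$ and some positive measure $\pi$. Examples are $x^{p/2}$ for $0<p\le2$, the exponential loss $1-e^{-x}$, and the logarithmic loss
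\begin{equation}
\ln(1+x)=\int_0^\infty(1-e^{-tx})\,\frac{e^{-t}}{t}\,dt. \label{eq:log}
\end{equation}
Bernstein losses are concave. Huber's loss, Tukey's biweight and the truncated loss $\min(x,1)$ are concave in the squared residual but are not Bernstein losses.

For $K\subset[d]$ with $|K|=m$, let $\mat{U}_K$ consist of the principal axes indexed by $K$. We write $\mat{U}_*=\mat{U}_{[m]}$.

\section{Main Results}
\label{sec:mr}
We first attach a random set of axes to each subspace. Its law is the standard projection determinantal measure \cite{lyons,hkpv}.

\begin{definition}[Determinantal set]
Let $\mat{N}\in\mathbb{R}^{d\times r}$ satisfy $\mat{N}^\top\mat{N}=\mat{I}_r$, and let $\mat{N}[J]$ be its submatrix with rows in $J$. The \emph{determinantal set} of $\mat{N}$ is the random $r$-element set $\mathcal{J}\subset[d]$ with $\Prob{\mathcal{J}=J}=\det(\mat{N}[J])^2$.
\end{definition}

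By the Cauchy--Binet formula, these probabilities sum to one and
\begin{equation}
\det\left(\mat{N}^\top\diag(\vect{z})\mat{N}\right)=\E{\prod_{j\in\mathcal{J}}z_j},\qquad \vect{z}\in\mathbb{R}^d. \label{eq:cb}
\end{equation}

\begin{lemma}
\label{lem:major}
Let $\vect{s}\in[0,\infty)^d$, and let $\boldsymbol{\mu}\in\mathbb{R}^r$ list the eigenvalues of $\mat{N}^\top\diag(\vect{s})\mat{N}$. For $|J|=r$, let $\vect{s}^\downarrow_J\in\mathbb{R}^r$ list $(s_j)_{j\in J}$ in non-increasing order. Then
\[
\boldsymbol{\mu}\prec\E{\vect{s}^\downarrow_{\mathcal{J}}}.
\]
\end{lemma}

\begin{proof}
Fix $1\le k\le r$. We treat indicator vectors and then superpose them.
\begin{itemize}
\item \textbf{Indicator vectors.} For $B\subseteq[d]$, the matrix $\mat{M}_B=\mat{N}^\top\diag(\vect{1}_B)\mat{N}$ has eigenvalues $1\ge b_1\ge\dots\ge b_r\ge0$. By \eqref{eq:cb},
\[
\E{z^{|\mathcal{J}\cap B|}}=\det\left(\mat{I}_r+(z-1)\mat{M}_B\right)=\prod_{l=1}^r(1-b_l+b_lz).
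\]
This is the known fact \cite{hkpv} that $|\mathcal{J}\cap B|$ has the law of $\xi_1+\dots+\xi_r$, where the $\xi_l$ are independent Bernoulli variables with means $b_l$. Since $\xi_1+\dots+\xi_k\le\min(k,\xi_1+\dots+\xi_r)$, taking expectations gives
\begin{equation}
\kappa_k(\mat{M}_B)\le\E{\min(k,|\mathcal{J}\cap B|)}, \label{eq:indicator}
\end{equation}
with equality for $k=r$.

\item \textbf{Level sets.} Put $B_t=\{i:s_i>t\}$. Then $\mat{N}^\top\diag(\vect{s})\mat{N}=\int_0^\infty\mat{M}_{B_t}\,dt$, which is a finite non-negative combination of the matrices $\mat{M}_B$. Moreover, exactly $\min(k,|J\cap B_t|)$ of the first $k$ entries of $\vect{s}_J^\downarrow$ exceed $t$. Fan's principle and \eqref{eq:indicator} therefore give
\[
\kappa_k\left(\mat{N}^\top\diag(\vect{s})\mat{N}\right)\le\int_0^\infty\kappa_k(\mat{M}_{B_t})\,dt
\le\E{\int_0^\infty\min(k,|\mathcal{J}\cap B_t|)\,dt}=\sum_{l=1}^k\E{\left(\vect{s}^\downarrow_{\mathcal{J}}\right)_l}.
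\]
For $k=r$ both inequalities are equalities, because $\kappa_r$ is the trace. The entries of $\mathsf{E}[\vect{s}^\downarrow_{\mathcal{J}}]$ are non-increasing, so this is the stated majorization.\qedhere
\end{itemize}
\end{proof}

The law of $\mathcal{J}$ does not depend on $\vect{s}$. This is what allows us to average over random scales.

\begin{theorem}
\label{th:compare}
Assume that either
\begin{itemize}
\item[(a)] $\vect{X}$ is multiple-scaled and $\rho$ is a concave loss, or
\item[(b)] $\vect{X}$ is $\mathcal{H}$-independent and $\rho$ is a Bernstein loss.
\end{itemize}
Then every generator $\mat{W}$ satisfies
\begin{equation}
R_\rho(\mat{W})\ \ge\ \sum_{|K|=m}\det\left(\mat{U}_K^\top\mat{W}\right)^2R_\rho(\mat{U}_K), \label{eq:main}
\end{equation}
and the weights sum to one. In particular, some set of $m$ principal axes minimizes $R_\rho$.
\end{theorem}

\begin{proof}
Replacing $\mat{W}$ by $\mat{U}^\top\mat{W}$, we may assume $\mat{U}=\mat{I}_d$. Complete $\mat{W}$ to an orthogonal matrix $[\mat{W}\ \mat{N}]$, and let $\mathcal{J}$ be the determinantal set of $\mat{N}$, drawn independently of everything else. Complementary minors of an orthogonal matrix agree up to sign, so the weight of $K$ in \eqref{eq:main} is $\Prob{\mathcal{J}=[d]\setminus K}$. The weights thus sum to one, and \eqref{eq:main} reads
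\begin{equation}
\E{\rho\left(\snorm{\mat{N}^\top\vect{Y}}\right)}\ge\E{\rho\Big(\sum_{j\in\mathcal{J}}Y_j^2\Big)}. \label{eq:goal}
\end{equation}
\begin{itemize}
\item \textbf{Case (a).} By monotone convergence applied to the concave losses $\min(\rho,n)$, we may assume that $\rho$ is bounded. Define
\[
F(\vect{x})=\E{\rho\Big(\sum_{l=1}^rx_lZ_l^2\Big)},\qquad\vect{x}\in[0,\infty)^r.
\]
The function $F$ is concave. It is also permutation invariant, since a spherical vector is exchangeable.

Condition on $\vect{S}=\vect{s}$, and let $\boldsymbol{\mu}$ be as in Lemma~\ref{lem:major}. Then $\|\mat{N}^\top\vect{Y}\|^2$ is the quadratic form in $\vect{Z}$ with matrix $\diag(\vect{s})^{1/2}\mat{N}\mat{N}^\top\diag(\vect{s})^{1/2}$. The eigenvalues of this matrix are $\mu_1,\dots,\mu_r$ together with $m$ zeros. As $\vect{Z}$ is spherical, we have, conditionally on $\vect{S}=\vect{s}$,
\begin{equation}
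\snorm{\mat{N}^\top\vect{Y}}\ \overset{d}{=}\ \sum_{l=1}^r\mu_lZ_l^2. \label{eq:law}
\end{equation}
Consequently,
\[
\E{\rho\left(\snorm{\mat{N}^\top\vect{Y}}\right)\,\Big|\,\vect{S}=\vect{s}}=F(\boldsymbol{\mu})\ge F\left(\E{\vect{s}^\downarrow_{\mathcal{J}}}\right)\ge\E{F\left(\vect{s}^\downarrow_{\mathcal{J}}\right)}=\E{\rho\Big(\sum_{j\in\mathcal{J}}s_jZ_j^2\Big)}.
\]
The first inequality follows from Lemma~\ref{lem:major}, Rado's theorem and the two properties of $F$. The second is Jensen's inequality, and the last equality uses the exchangeability of $\vect{Z}$. Averaging over $\vect{S}$ proves \eqref{eq:goal}.

\item \textbf{Case (b).} Here we follow Ball's idea \cite{ball} of applying \eqref{eq:bl} to a Fourier representation. By Tonelli's theorem, and since $(1-e^{-tx})/t\uparrow x$ as $t\downarrow0$, it suffices to treat $\rho(x)=1-e^{-tx}$. After conditioning on the latent variable, we may assume that the $Y_i$ are independent, with non-negative characteristic functions $\varphi_i$ satisfying \eqref{eq:class}.

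Write the $i$-th row of $\mat{N}$ as $\sqrt{c_i}\,\vect{v}_i^\top$, with $\|\vect{v}_i\|=1$ and $0\le c_i\le1$. Rows with $c_i=0$ are omitted from the next display. We have $\sum_ic_i\vect{v}_i\vect{v}_i^\top=\mat{I}_r$. Also $c_i=\Prob{i\in\mathcal{J}}$, by the case $k=r$, $B=\{i\}$ of \eqref{eq:indicator}. Let $\vect{G}'\sim\mathcal{N}(0,\mat{I}_r)$ and put $\ell_i=\mathsf{E}[e^{-tY_i^2}]=\mathsf{E}[\varphi_i(\sqrt{2t}\,G_1')]>0$. Since $e^{-t\|\vect{x}\|^2}$ is the characteristic function of $\sqrt{2t}\,\vect{G}'$, Fubini's theorem, \eqref{eq:class} and \eqref{eq:bl} give in turn
\[
\E{e^{-t\|\mat{N}^\top\vect{Y}\|^2}}=\E{\prod_i\varphi_i\left(\sqrt{2tc_i}\,\vect{v}_i^\top\vect{G}'\right)}
\le\E{\prod_i\varphi_i\left(\sqrt{2t}\,\vect{v}_i^\top\vect{G}'\right)^{c_i}}\le\prod_i\ell_i^{c_i}.
\]
By Jensen's inequality and independence,
\[
\prod_i\ell_i^{c_i}=\exp\E{\sum_{j\in\mathcal{J}}\ln\ell_j}\le\E{\prod_{j\in\mathcal{J}}\ell_j}=\E{e^{-t\sum_{j\in\mathcal{J}}Y_j^2}}.
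\]
Together, these two displays prove \eqref{eq:goal}.\qedhere
\end{itemize}
\end{proof}

We now obtain the PCA theorem. Let $\theta_1,\dots,\theta_m$ be the principal angles between $\col(\mat{W})$ and $\col(\mat{U}_*)$, so that their cosines are the singular values of $\mat{U}_*^\top\mat{W}$.

\begin{theorem}
\label{th:pca}
Let $\vect{X}$ be ordered with shape matrix $\Sigma$, and assume (a) or (b) of Theorem~\ref{th:compare}. Then the matrix $\mat{U}_*$ of the $m$ leading eigenvectors of $\Sigma$ minimizes $R_\rho$. If $R_\rho(\mat{U}_*)<\infty$, every generator satisfies
\begin{equation}
R_\rho(\mat{W})-R_\rho(\mat{U}_*)\ \ge\ \Delta\Big(1-\prod_{l=1}^m\cos^2\theta_l\Big),\qquad
\Delta=R_\rho(\mat{U}_{K'})-R_\rho(\mat{U}_*)\ge0, \label{eq:excess}
\end{equation}
where $K'=\{1,\dots,m-1,m+1\}$, and no larger constant can replace $\Delta$. If moreover $\rho$ is strictly increasing, $\lambda_m>\lambda_{m+1}$ and $\Prob{T_1\ne0}>0$, then $\Delta>0$ and $\col(\mat{U}_*)$ is the only optimal subspace.
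\end{theorem}

\begin{proof}
Let $j_1<\dots<j_r$ be the elements of $[d]\setminus K$. By exchangeability,
\[
R_\rho(\mat{U}_K)=\E{\rho\Big(\sum_{l=1}^r\lambda_{j_l}T_l^2\Big)}.
\]
We always have $j_l\le m+l$, and $j_1\le m$ when $K\ne[m]$. The complement of $K'$ is $\{m,m+2,\dots,d\}$. Hence
\[
R_\rho(\mat{U}_K)\ge R_\rho(\mat{U}_{K'})\ge R_\rho(\mat{U}_*)\qquad\text{for all }K\ne[m].
\]
The weight of $K=[m]$ in \eqref{eq:main} is $\prod_l\cos^2\theta_l$. Optimality and \eqref{eq:excess} follow, and equality holds in \eqref{eq:excess} at $\mat{W}=\mat{U}_{K'}$. Finally, the arguments of $\rho$ for $K'$ and for $[m]$ differ by $(\lambda_m-\lambda_{m+1})T_1^2$, which gives $\Delta>0$ under the additional assumptions.
\end{proof}

For the logarithmic loss, Theorem~\ref{th:pca} applies to every vector of the form \eqref{eq:example}. It also applies to $\mat{U}\diag(\lambda_1,\dots,\lambda_d)^{1/2}\vect{T}$ whenever the $T_i$ are i.i.d., symmetric and self-decomposable.

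Some assumption on the law of the components is needed. Let $T_1,T_2$ be i.i.d.\ and symmetric, with variance $1$ and fourth moment $\beta<3$. Take $\vect{X}=\varepsilon(T_1,T_2)^\top$ and $m=1$. By dominated convergence, as $\varepsilon\to0$, either axis has logarithmic risk $\varepsilon^2-\beta\varepsilon^4/2+o(\varepsilon^4)$. The diagonal has the smaller risk $\varepsilon^2-(\beta+3)\varepsilon^4/4+o(\varepsilon^4)$.

Next we show that the class of losses in case (a) cannot be enlarged.

\begin{theorem}
\label{th:converse}
Let $\rho$ be a loss that is not concave. For every sufficiently large $m$ and $d=2m$, there are a bounded, ordered, multiple-scaled vector $\vect{X}$ with $\lambda_1>\dots>\lambda_d>0$ and a generator $\mat{W}$ such that
\[
R_\rho(\mat{W})<\min_{|K|=m}R_\rho(\mat{U}_K).
\]
\end{theorem}

\begin{proof}
We make the squared residual concentrate at a point where a smoothed version of $\rho$ is strictly convex.
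\begin{itemize}
\item \textbf{Smoothing.} Let $Q$ have a $C^\infty$ density supported in $[1-\eta,1+\eta]$, where $0<\eta<1$. The function $\bar\rho(x)=\E{\rho(Qx)}$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, and it tends to $\rho$ pointwise as $\eta\to0$. A limit of concave functions is concave, so we can fix $Q$ and $x_0>0$ with $\bar\rho''(x_0)>0$. Put $h(x)=\bar\rho(x_0x)$, so that $h''(1)>0$. As $h$ is smooth near $1$ and bounded on $[0,3]$, there is a constant $c$ such that
\begin{equation}
\left|h(x)-h(1)-h'(1)(x-1)-\tfrac12h''(1)(x-1)^2\right|\le c\,|x-1|^3,\qquad0\le x\le3. \label{eq:taylor}
\end{equation}

\item \textbf{Construction.} Let $A_1,\dots,A_d$ be uniform on $\{1/2,3/2\}$ and let $\boldsymbol{\Omega}$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb{R}^d$, with all these variables and $Q$ independent. Set
\[
\vect{Z}=(x_0Q/m)^{1/2}\,\boldsymbol{\Omega},\qquad T_i=A_i^{1/2}Z_i,\qquad\mat{U}=\mat{I}_d,
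\]
and take all $\lambda_i=1$ for now. Let $\mat{W}$ and $\mat{N}$ have columns $(\vect{e}_l-\vect{e}_{m+l})/\sqrt2$ and $(\vect{e}_l+\vect{e}_{m+l})/\sqrt2$ respectively, for $l\in[m]$. By \eqref{eq:law}, $R_\rho(\mat{U}_K)=\E{h(D_0)}$ for every $K$ and $R_\rho(\mat{W})=\E{h(D_1)}$, where
\[
D_0=\frac1m\sum_{l=1}^mA_l\,\Omega_l^2,\qquad D_1=\frac1m\sum_{l=1}^m\frac{A_l+A_{m+l}}{2}\,\Omega_l^2.
\]
Both variables lie in $[0,3]$ and have mean $1$.

\item \textbf{Moments.} Let $V\sim\chi^2_d/d$ be independent of the rest. Then $V^{1/2}\boldsymbol{\Omega}$ is standard Gaussian, $\E{V}=1$ and $\mathsf{E}[V^2]=1+1/m$. Thus $VD_j$ is an average of $m$ i.i.d.\ variables with mean $1$, whose law does not depend on $m$ and has all moments. Their variance is $11/4$ for $j=0$ and $19/8$ for $j=1$. It follows that
\[
\E{D_0^2}-\E{D_1^2}=\frac{3/(8m)}{1+1/m}=\frac{3}{8(m+1)}.
\]
Since $D_j=\E{VD_j\mid D_j}$, Jensen's inequality also gives
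\[
\E{|D_j-1|^3}\le\E{|VD_j-1|^3}\le\E{(VD_j-1)^4}^{3/4}=O(m^{-3/2}).
\]

\item \textbf{Comparison of the risks.} By \eqref{eq:taylor},
\[
R_\rho(\mat{U}_K)-R_\rho(\mat{W})=\frac{3h''(1)}{16(m+1)}+O(m^{-3/2}),
\]
which is positive for large $m$. As $\vect{T}$ is bounded and $\rho$ is continuous, the risks are continuous in $(\lambda_1,\dots,\lambda_d)$. These finitely many strict inequalities therefore persist for distinct $\lambda_i$ close to $1$.\qedhere
\end{itemize}
\end{proof}

Theorem~\ref{th:converse} rules out stochastic optimality for general ordered multiple-scaled data. A suitable heavy-tailed common factor restores it, even though such a factor does not change the direction of the data.

\begin{theorem}
\label{th:stoch}
Let $A$ be a positive random variable without atoms. The following are equivalent.
\begin{itemize}
\item[(i)] $1/A$ has a non-increasing density on $(0,\infty)$.
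\item[(ii)] For all $m<d$ and every ordered multiple-scaled $\vect{X}_0\in\mathbb{R}^d$ independent of $A$, the vector $\vect{X}=A^{1/2}\vect{X}_0$ satisfies
\[
\Prob{\|\vect{X}-\mat{U}_*\mat{U}_*^\top\vect{X}\|>\tau}\le\Prob{\|\vect{X}-\mat{W}\mat{W}^\top\vect{X}\|>\tau}
\]
for all $\tau>0$ and all generators $\mat{W}$.
\end{itemize}
When they hold, $\mat{U}_*$ minimizes the risk of $\vect{X}$ under every loss.
\end{theorem}

\begin{proof}
The function $H(x)=\Prob{1/A<x}$ is a loss, and it is concave exactly when (i) holds. By independence,
\[
\Prob{\|\vect{X}-\mat{W}\mat{W}^\top\vect{X}\|>\tau}=\E{H\left(\tau^{-2}\snorm{\vect{X}_0-\mat{W}\mat{W}^\top\vect{X}_0}\right)}.
\]
If $H$ is concave, Theorem~\ref{th:pca} applied to $\vect{X}_0$ and the loss $H(\tau^{-2}x)$ gives (ii). Otherwise, Theorem~\ref{th:converse} provides an $\vect{X}_0$ for which (ii) fails at $\tau=1$. The last assertion follows from the identity $\E{\rho(D)}=\int_0^\infty\Prob{D>x}\,d\rho(x)$ for $D\ge0$.
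\end{proof}

For the Student factor with $\nu$ degrees of freedom, the density of $1/A$ is proportional to $x^{\nu/2-1}e^{-\nu x/2}$. Condition (i) then holds if and only if $\nu\le2$, which is exactly the range in which $\E{A}=\infty$. This includes the Cauchy factor and the value $\nu=1.2$ used in \cite{sayde}.

\section{Methods}
\label{sec:method}
\subsection{Local Minimizers of the Logarithmic Risk}
The determinantal formula also shows where a local minimization of the risk can end.

\begin{proposition}
Let $\vect{X}$ be multiple-scaled with $\vect{Z}\sim\mathcal{N}(0,\mat{I}_d)$ and $\mathsf{E}[\ln(1+\|\vect{X}\|^2)]<\infty$. Suppose that the law of $\vect{S}$ is not concentrated on a hyperplane through the origin. Then every subspace that locally minimizes the logarithmic risk is spanned by $m$ principal axes.
\end{proposition}

\begin{proof}
Take $\mat{U}=\mat{I}_d$, and let $\mat{N}$ and $c_i$ be as in the proof of Theorem~\ref{th:compare}. If $\col(\mat{W})$ is not spanned by axes, the projector $\mat{N}\mat{N}^\top$ is not diagonal, so some diagonal entry $c_i$ lies in $(0,1)$. Multiplying $\mat{N}$ on the right by an orthogonal matrix, we make its $i$-th row equal to $(\sqrt{c_i},0,\dots,0)$. Its first column is then $\sqrt{c_i}\,\vect{e}_i+\sqrt{1-c_i}\,\vect{v}$, where $\vect{v}$ is a unit vector with $v_i=0$. Both $\vect{e}_i$ and $\vect{v}$ are orthogonal to the other columns.

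Replacing $c_i$ by $c\in[0,1]$ in the first column gives a curve $\mat{N}(c)$ of matrices with orthonormal columns. The squared minor $\det(\mat{N}(c)[J])^2$ is proportional to $c$ if $i\in J$, and to $1-c$ otherwise. By \eqref{eq:cb},
\[
\delta_c(t):=\det\left(\mat{I}_r+2t\,\mat{N}(c)^\top\diag(\vect{S})\mat{N}(c)\right)=c\,\delta_1(t)+(1-c)\,\delta_0(t).
\]
By \eqref{eq:log} and \eqref{eq:law}, the risk along the curve is
\[
\int_0^\infty\E{1-\delta_c(t)^{-1/2}}\frac{e^{-t}}{t}\,dt.
\]
(A similar determinant representation is used in \cite{nayar}.) The quantity $1-\delta_c(t)^{-1/2}$ is concave in $c$, and strictly concave when $\delta_1(t)\ne\delta_0(t)$. The polynomial $\delta_1-\delta_0$ has linear coefficient $2(S_i-\sum_jv_j^2S_j)$, which is non-zero with positive probability. Hence the risk is finite and strictly concave in $c$, and it has no local minimum at $c_i$.
\end{proof}

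\subsubsection*{An example}
A local minimizer need not be global. Let $\vect{X}$ have two independent centered Cauchy entries with scales $\sigma_1>\sigma_2>0$, and retain the direction $(\cos\theta,\sin\theta)$. The discarded coordinate is Cauchy with scale $\sigma_1|\sin\theta|+\sigma_2|\cos\theta|$, so the logarithmic risk is
\[
2\ln\left(1+\sigma_1|\sin\theta|+\sigma_2|\cos\theta|\right).
\]
The first axis is the global minimizer, in agreement with Theorem~\ref{th:pca}. The second axis is also a strict local minimizer.

\subsection{Estimating the Optimal Subspace}
The ratio estimator of \cite{sayde} relies on the cancellation of a common factor, which is no longer available. The classical spatial sign method \cite{locantore,marden,taskinen} still applies, and it avoids local minima. We recall the standard argument.

Let $\vect{X}$ be as in Theorem~\ref{th:pca}, with $\lambda_m>\lambda_{m+1}$, $\lambda_d>0$ and $\Prob{T_1=0}=0$. Put $\Gamma=\mathsf{E}[\vect{X}\vect{X}^\top/\|\vect{X}\|^2]$. In both models, the law of $\vect{Y}$ is invariant under sign changes of its entries. Hence $\Gamma=\mat{U}\diag(\gamma_1,\dots,\gamma_d)\mat{U}^\top$. For $i<j$ and $L=\sum_{l\ne i,j}\lambda_lT_l^2$, exchanging $T_i$ and $T_j$ shows that
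\[
\gamma_i=\E{\frac{\lambda_iT_i^2}{\lambda_iT_i^2+\lambda_jT_j^2+L}}\ge\E{\frac{\lambda_jT_i^2}{\lambda_jT_i^2+\lambda_iT_j^2+L}}=\gamma_j,
\]
with strict inequality when $\lambda_i>\lambda_j$. The empirical version $\hat\Gamma$ from $n$ independent samples satisfies $\mathsf{E}[\|\hat\Gamma-\Gamma\|_F^2]\le1/n$. Let $\mat{W}$ consist of its $m$ leading eigenvectors. The Davis--Kahan bound in the form of \cite[Thm.~2]{yu} states that $\sum_l\sin^2\theta_l\le4\|\hat\Gamma-\Gamma\|_F^2/(\gamma_m-\gamma_{m+1})^2$. Therefore
\[
\E{\sum_{l=1}^m\sin^2\theta_l}\le\frac{4}{n\,(\gamma_m-\gamma_{m+1})^2}.
\]
By Theorem~\ref{th:pca}, this single estimator is consistent for a subspace that minimizes the risk under every loss covered by that theorem.

\section{Conclusions}
\label{sec:conc}
The optimality of principal components under the logarithmic loss does not depend on ellipticity. With one random scale per axis, every subspace is matched or beaten on average by a determinantal choice of axes. For ordered data this makes the leading eigenspace optimal, and the losses for which this holds in all dimensions are exactly the concave functions of the squared residual. A common Student factor with $\nu\le2$ extends the conclusion to all increasing losses. We leave two questions open: whether case (b) of Theorem~\ref{th:compare} holds for all concave losses, and whether independent stable components with a common index give stochastic optimality for every $m$ without a common factor.

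\end{document}
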